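# Limits of Confidence Composition for Bayesian Monitors of Verification Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoCo framework of Ruchkin et al. predicts the safety of a verified system by composing the confidences of assumption monitors. Its composition bounds cover two assumptions that are independent given the composed confidence. We determine how well any fixed composition function can do when the assumptions are independent only *before* observation. Fix $n$ assumptions, each violated independently with probability at most $p$. Let each monitor report an exact posterior, possibly conditional on other assumptions specified by a directed graph. For a conjunction, the best worst-case expected calibration error is $(\kappa+o(1))p^2$ as $p\to0$, where $\kappa$ is an explicit count of pairs in the graph. One function attains this value for every graph, whereas the product has error of order $p$ unless the graph is a total order. For unconditional monitors, we find the leading term for every formula that holds in the absence of violations. If the formula also tolerates every single violation, a constant is asymptotically optimal. Finally, for conjunctions with unrestricted violation rates, we identify the largest conservative composition for every graph.

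## 1 Introduction

A formal safety guarantee for a cyber-physical system applies only while its assumptions hold. The CoCo framework [1] gives each assumption a confidence monitor and combines the outputs with a composition function. Some of its functions, notably the product, need no joint data, so the monitors can be developed separately.

CoCo's composition bounds require two assumptions that are conditionally independent given the composed confidence. For exact monitors, and under a further variance condition, the product has expected calibration error (ECE) at most $\sqrt{\operatorname{Var}M_1\operatorname{Var}M_2}$ [1, Theorem 2]. Its authors leave open the best composition function, bounds for three or more monitors, and monitors that have assumptions of their own.

CoCo's mountain-car study suggests a model in which to ask all three questions. First, its causes of violation are sampled independently, but both monitors read the same observations. An anomaly with two possible causes makes those causes dependent, so prior independence does not give conditional independence. Second, its state monitor uses the dynamics model that the other monitor is checking. The state monitor's confidence is therefore conditional on another assumption.

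This paper finds the limits of composition in that model. Monitors are *ideal*: each reports an exact posterior given the shared observations and the assumptions it relies on. The composition function is chosen without data from the system. We make four contributions:

- **The optimal error for conjunctions.** For any fixed reliance graph and independent violations of probability at most $p\to0$, the optimal worst-case ECE is $(\kappa+o(1))p^2$. Unless reliance is a total order, the product has error $\Theta(p)$, the same order as a monitor that never raises an alarm (Theorem 2 and Corollary 3).
- **The optimal error for other formulas.** In the same regime, we find the leading term for unconditional monitors and any formula that holds when nothing is violated. If no single violation falsifies the formula, no reliance graph lets a composition beat the best constant to leading order (Theorem 4).
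- **The best conservative composition.** For conjunctions with unrestricted violation rates, it is a truncated determinant when reliance is acyclic. With a cycle, it is zero (Theorem 5).
- **The cost of dependent violations.** For conjunctions with arbitrary dependence and transitive reliance of width $\alpha$, the optimal ECE is exactly $(1-1/\alpha)/2$ (Theorem 6).

Section 2 gives the background and Section 3 discusses earlier work. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. The proofs are in the appendix.

## 2 Background

### 2.1 Verification

A system has assumptions $A_1,\dots,A_n$, viewed as events, and produces an observation $Y$, such as a trace prefix. Let $F\subseteq\{1,\dots,n\}$ be the random set of violated assumptions.

Verification supplies a propositional formula that is sufficient for the safety event $\Phi$. We write its truth value as $\psi(F)\in\{0,1\}$ and always assume $\psi(\emptyset)=1$. Let $A_\psi$ be the event $\psi(F)=1$. For the conjunction, this event is $A_\wedge=\{F=\emptyset\}$.

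### 2.2 Confidence Monitoring

The monitor outputs form a vector $M\in[0,1]^n$ that is a function of $Y$. For a value $m$ of this vector, put $q_i=1-m_i$. A *composition function* is a measurable map $C:[0,1]^n\to[0,1]$, and $M_C=C(M)$. Unlike [1], we do not require the outputs to have densities.

The expected and conservative calibration errors of a confidence $Z$ for an event $A$ are

$$\mathrm{ECE}(Z,A)=\mathbb E\,|\Pr(A\mid Z)-Z|,\qquad \mathrm{CCE}(Z,A)=\operatorname{ess\,sup}\,\big(Z-\Pr(A\mid Z)\big).$$

The confidence is *conservative* if its CCE is at most zero. Our lower bounds use the identity

$$\mathrm{ECE}(Z,A)=\sup_{|g|\le1}\mathbb E\big[g(Z)(\mathbf 1_A-Z)\big].\tag{1}$$

## 3 Related Work

The closest work is CoCo [1]. Its conditional independence and our prior independence are different hypotheses, so our lower bounds do not contradict its theorems. They show what is achievable when the first is replaced by the second.

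Baral [2] shows that calibrated marginals need not determine a calibrated downstream prediction. Kato [3] derives sharp label-free lower bounds on the miscalibration of given answers to logically related questions. Robust forecast aggregation [4, 5] optimizes over combining rules, but its experts predict the same outcome. We optimize over rules that combine predictions of different events.

Products and Fréchet bounds are used to propagate confidence in assurance cases [6] and reasoning graphs [7]. Hailperin [8] obtains sharp bounds of this kind by linear programming. Adams's logic of conditionals [9] gives the bound $1-\sum_iq_i$ for acyclic reliance. Gilio and Sanfilippo [10] give sharp bounds for logically independent conditionals and for special cases such as chains and biconditionals.

For a graph with no edges, our Theorems 1, 5 and 6 come down to the classical Bonferroni and Fréchet bounds. For a total order, they come down to the chain rule. Our contributions are the solution for general graphs and the matching calibration lower bounds in Theorems 2 and 4. To our knowledge, those lower bounds are new even without edges.

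Several ingredients are borrowed. For transitive graphs, our composition is, where positive, Shearer's polynomial [11] of the incomparability graph. Its determinant and walk expansions belong to the theory of trace monoids [12, 13]. Our examples split a prior into posteriors as in Bayesian persuasion [14], and they exploit explaining away [15].

## 4 Limits of Confidence Composition

A monitor cannot be required to work when its own assumptions fail. We first formalize this, then construct a composition function and prove that it is optimal.

### 4.1 Monitor Requirements

**Definition 1 (Reliance graph).** Monitor $i$ relies on a set $R_i\subseteq\{1,\dots,n\}\setminus\{i\}$ of assumptions. Its *premise* is the event $F\cap R_i=\emptyset$. The graph $G$ has an edge $j\to i$ when $j\in R_i$.

Let $V_j=\{i:j\in R_i\}$ be the monitors voided by violation $j$, and let $V(F)=\bigcup_{j\in F}V_j$. The elements of $F\setminus V(F)$ are the *roots* of $F$. They are the violations whose own monitors remain valid. Two vertices are *adjacent* if an edge joins them in either direction. We call $G$ a *total order* if some numbering gives $R_i=\{1,\dots,i-1\}$ for all $i$.

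For a law $\nu$ of $F$ and a vector $m$, define the residuals

$$r_i=q_i\,\nu\big(i\notin V(F)\big)-\nu(i\text{ is a root of }F).$$

We say that $\nu$ *explains* $m$ if all residuals vanish.

**Definition 2 (Ideal monitors).** Monitors are *ideal* if the law of $F$ given $Y$ almost surely explains $M$. They have *joint errors at most* $e_1,\dots,e_n$ if the law of $F$ given $M$ almost surely has $|r_i|\le e_i$ for all $i$.

Thus an ideal monitor reports $\Pr(A_i\mid Y,\text{ premise of }i)$. Its output is unconstrained on observations that are impossible under its premise. Ideal monitors have zero joint errors, because the residuals are linear in $\nu$. Without edges, they are perfectly calibrated and satisfy CoCo's condition $A_i\perp M_C\mid M_i$.

**Definition 3 (Exposed pair).** Violation $j$ *masks* violation $i$ if $\{i\}\cup V_i\subseteq V_j$. A pair is *exposed* if neither member masks the other. Let $\kappa$ be the number of exposed pairs.

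If $G$ is transitive, the exposed pairs are exactly the non-adjacent pairs. If $G$ has no edges, then $\kappa=\binom n2$.

**Problem (Optimal composition).** Fix $G$ and $\psi$. Let $\mathrm{Err}_p(C)$ be the supremum of $\mathrm{ECE}(M_C,A_\psi)$ over systems with ideal monitors and mutually independent violations, each of probability at most $p$. Determine

$$\mathrm{Err}^*_p=\inf_C\mathrm{Err}_p(C).$$

The observation model is arbitrary. The function $C$ may depend on $G$, $\psi$ and $p$, but not on the system. All asymptotics are for $p\to0$ with $G$ and $\psi$ fixed.

### 4.2 Composition Function

Let $Q=\operatorname{diag}(q)$. Let $B_{ij}=1$ if $j\notin R_i$ and $B_{ij}=0$ otherwise, so that $B_{ii}=1$. The **single-fault composition** is

$$D(m)=\frac1{W(m)},\qquad W(m)=1+\sum_{k\ge0}\mathbf 1^{\top}(QB)^kq,\tag{2}$$

with $1/\infty=0$. Coordinates with $m_i=1$ drop out of this sum. Call a law *single-fault* if it is supported on sets of size at most one.

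**Lemma 1 (Single-fault explanation).** *We have $D(m)>0$ if and only if $m$ is explained by a single-fault law with positive mass on $\emptyset$. That mass is then $D(m)$.*

*If $G$ is acyclic, number its vertices so that $R_i\subseteq\{1,\dots,i-1\}$, and compute*

$$x_i=q_i\Big(1-\sum_{j\in R_i}x_j\Big).\tag{3}$$

*If some partial sum $x_1+\dots+x_i$ is at least one, then $D(m)=0$. Otherwise,*

$$D(m)=1-\sum_ix_i=\det(I-QB).$$

*Proof.* See Appendix A.

For acyclic graphs, $D$ therefore takes a number of operations linear in the size of the graph. It is defined as if multiple violations never occurred, but its error when they do occur is controlled.

**Theorem 1 (Error bounds for single-fault composition).** *If the monitors have joint errors at most $e_1,\dots,e_n$, then for every graph and every law of the violations,*

$$\mathrm{ECE}(M_D,A_\wedge)\le\sum_{\{i,j\}\text{ exposed}}\Pr(\neg A_i\wedge\neg A_j)+\sum_ie_i.$$

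*If $G$ is also acyclic, then $\mathrm{CCE}(M_D,A_\wedge)\le\sum_ie_i$.*

*Proof.* See Appendix B.

### 4.3 Lower Bounds for Rare Violations

For ideal monitors and independent violations, Theorem 1 gives error at most $\kappa p^2$. Our main result is that no composition improves the leading constant.

**Theorem 2 (Optimal ECE for conjunctions).** *If $\psi$ is the conjunction, then for every reliance graph,*

$$\mathrm{Err}^*_p=(\kappa+o(1))\,p^2.$$

*Moreover, for every $C$ and every $0<p\le1/2$,*

$$\mathrm{Err}_p(C)\ge\frac{p(1-p)^{n-1}}4\sup_{m:\,D(m)>0}|C(m)-D(m)|.\tag{4}$$

*Proof.* See Appendix D.

By (4), a function that does not depend on $p$ can have error $o(p)$ only if it equals $D$ wherever $D>0$.

**Corollary 3 (Product composition).** *If $\psi$ is the conjunction, $G$ is not a total order, and $0<p\le1/2$, then the product has $\mathrm{Err}_p\ge p(1-p)^{n-1}/48$.*

*Proof.* The graph has a non-adjacent pair, a two-cycle, or an induced directed triangle. Set $q_i=t$ on those vertices and $q_i=0$ elsewhere. For $t<1/2$, formula (2) gives, respectively,

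$$D=1-2t,\qquad D=\frac{1-t}{1+t},\qquad D=\frac{1-2t}{1+t}.$$

As $t\uparrow1/2$, the distance from the product tends to $1/4$, $1/12$ and $1/8$. Apply (4). ∎

We now turn to other formulas. Let $S=\{i:\psi(\{i\})=0\}$ be the single points of failure, and put

$$\Delta(F)=\psi(F)-1+|F\cap S|.$$

This vanishes when $|F|\le1$. If it vanishes everywhere, then $\psi$ is a tautology or a single assumption, and unconditional monitors give zero error. Otherwise, define

$$k=\min\{|F|:\Delta(F)\ne0\}\ge2,\qquad N=\sum_{|F|=k}|\Delta(F)|.$$

**Theorem 4 (Optimal ECE for formulas).** *Suppose $\Delta$ is not identically zero.*

*(a) If $S\neq\emptyset$ and $G$ has no edges, then $\mathrm{Err}^*_p=(N+o(1))p^k$. The function $\max(0,1-\sum_{i\in S}q_i)$ attains this asymptotic value.*

*(b) If $S=\emptyset$, then for every $G$, $\mathrm{Err}^*_p=(N/2+o(1))p^k$. The constant $1-Np^k/2$ attains this asymptotic value.*

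*Proof.* See Appendix E.

Part (b) covers redundant sensors, which motivate disjunctions in [1]. For such formulas, composing ideal monitors gives no leading-order gain in worst-case calibration over ignoring them. This concerns calibration only, since the monitors may still help to distinguish safe runs from unsafe ones.

### 4.4 Lower Bounds for Unrestricted Violations

For acyclic graphs and ideal monitors, $D$ is conservative by Theorem 1. It cannot be increased at even one input.

**Theorem 5 (Largest conservative composition).** *Suppose $\mathrm{CCE}(M_C,A_\wedge)\le e$ in every system with ideal monitors and independent violations of arbitrary rates. If $G$ is acyclic, then $C\le D+e$ everywhere. If $G$ has a directed cycle, then $C\le e$ everywhere.*

*Proof.* See Appendix F.

Next we drop independence. Let $\mathrm{Err}^*$ be the best worst-case ECE for the conjunction over all systems with ideal monitors. Let $\alpha$ be the largest size of a set of pairwise non-adjacent vertices. Let $\omega$ be the largest size of a set whose pairs are all exposed, and put $\beta=\min(\omega,\alpha+1)$.

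**Theorem 6 (ECE under arbitrary dependence).** *If $G$ is acyclic, then*

$$\frac12\Big(1-\frac1\alpha\Big)\le\mathrm{Err}^*\le\frac12\Big(1-\frac1\beta\Big).$$

*The bounds coincide when $G$ is transitive. If $G$ has a directed cycle, then $\mathrm{Err}^*=1/2$.*

*Proof.* See Appendix G.

Hence $\mathrm{Err}^*=0$ for a total order, and $\mathrm{Err}^*\ge1/4$ for every other graph.

### 4.5 End-to-End Bounds on Calibration Error

The upper bounds transfer to safety as in [1, Theorems 6 and 7]. Suppose $A_\psi$ implies $\Phi$ and $\Pr(\Phi\wedge\neg A_\psi)\le e_0$. Then $\Pr(\Phi\mid M_C)-\Pr(A_\psi\mid M_C)$ is nonnegative and has mean at most $e_0$. So ECE grows by at most $e_0$, and CCE does not grow.

The lower bounds transfer without loss. Each uses a finitely supported law of $(F,Y)$. To realize it as a system, store $(F,Y)$ in the initial state, keep it fixed, and let the measurement return $Y$. Take $\psi(F)=1$ as the safety property. The model is then exact and $\Phi=A_\psi$.

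## 5 Evaluation

We illustrate the results with two exact calculations.

### 5.1 Shared Alarm

Two assumptions fail independently with probability $p$. The monitors are unconditional, and the observation says only whether something failed. On an alarm, both report $(1-p)/(2-p)$, although the conjunction is certainly false. The product has

$$\mathrm{ECE}=\frac{p(1-p)^2}{2-p},\qquad \mathrm{CCE}=\Big(\frac{1-p}{2-p}\Big)^2.$$

At $p=0.01$, these are about $0.0049$ and $0.247$. The function $D$ is exact on this system. Under every other observation model, it remains conservative with ECE at most $0.0001$.

### 5.2 Three Monitors

The table compares five designs for a conjunction, with $u_+=\max(u,0)$.

| Edges | $D(m)$ | $\lim\mathrm{Err}_p^*/p^2$ | $\mathrm{Err}^*$ |
|---|---|---|---|
| none | $(m_1+m_2+m_3-2)_+$ | 3 | 1/3 |
| $1\to2,\ 2\to3$ | $(m_1m_2-q_3(1-m_1q_2))_+$ | 2 | 1/4 |
| $1\to2,\ 1\to3$ | $m_1(m_2+m_3-1)_+$ | 1 | 1/4 |
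| $1\to2,\ 1\to3,\ 2\to3$ | $m_1m_2m_3$ | 0 | 0 |
| all six | $(1+\sum_iq_i/m_i)^{-1}$ | 3 | 1/2 |

**Reliance can improve calibration.** The second and third designs both improve on unconditional monitors. They have equally many edges, but the third has half the leading-order error.

**Circular reliance is fragile.** In the last design, each monitor presumes that everything else works. It matches unconditional monitors for rare independent violations, but does no better than a constant under arbitrary dependence.

## 6 Discussion and Conclusion

For ideal monitors, the right composition depends on what each monitor presumes. Under rare independent violations, the single-fault composition is asymptotically optimal for conjunctions on every graph. The product is optimal only for a total order.

The lower bounds apply to any class of systems and monitors that contains our examples. The upper bounds need control of joint errors, which separate calibration of each monitor does not provide. Our examples are synthetic, and restricted observation models or functions fitted on joint data may do better.

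Three questions remain open here. The asymptotics are not uniform in $n$. Theorem 4(a) does not cover general reliance graphs. Theorem 6 leaves a gap for some non-transitive acyclic graphs.

# Appendix

We write $\delta_F$ for a point mass and $\nu(\psi)$ for $\mathbb E_\nu\psi(F)$.

## A Proof of Lemma 1

Consider a single-fault law with mass $x_0$ on $\emptyset$ and $x_i$ on $\{i\}$, and write $x=(x_1,\dots,x_n)$. It explains $m$ exactly when (3) holds for all $i$. Since the masses sum to one, this is equivalent to

$$x=x_0q+QBx.$$

If $W<\infty$, then $x_0=D$ and $x=D\sum_k(QB)^kq$ are nonnegative, sum to one, and solve this equation.

Conversely, suppose a law with $x_0>0$ solves it. Iteration gives

$$x=x_0\sum_{k<K}(QB)^kq+(QB)^Kx.$$

All terms are nonnegative, so the series converges. By (3), $x\le q$ entrywise, so the remainder tends to zero. Summing coordinates gives $1=x_0W$.

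Now let $G$ be acyclic, so that (3) has a unique solution. If all its partial sums are below one, induction shows that $x\ge0$. The first part then gives $D=1-\sum_ix_i>0$. Conversely, if $D>0$, the law above solves (3), and its partial sums are below one.

Finally, $H=\mathbf 1\mathbf 1^\top-B$ is strictly lower triangular, and (3) says that $(I+QH)x=q$. Therefore

$$I-QB=(I+QH)(I-x\mathbf 1^\top),$$

which has determinant $1-\sum_ix_i$. ∎

## B Proof of Theorem 1

Let $\kappa(F)$ count the exposed pairs contained in $F$.

**Lemma 2 (Posterior bounds).** *For any law $\nu$ and vector $m$, put $r=\sum_i|r_i|$.*

1. *$|\nu(\emptyset)-D(m)|\le\mathbb E_\nu\kappa(F)+r$.*
2. *If $G$ is acyclic, then $D(m)\le\nu(\emptyset)+r$.*
3. *If $G$ is acyclic and $r=0$, then $\nu(\emptyset)-D(m)\le1-1/\beta$.*

*Proof.* **Weights.** We construct a vector $z\ge0$ of total mass $1-D$. Write $z(U)=\sum_{i\in U}z_i$ and $y_j=1-z(V_j)\in[0,1]$. We require

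$$z_j\le q_jy_j,\quad\text{with equality if }D>0.\tag{5}$$

If $D>0$, take $z^\top=D\sum_kq^\top(BQ)^k$. Since $q^\top(BQ)^k\mathbf 1=\mathbf 1^\top(QB)^kq$, its mass is $D(W-1)=1-D$. Also $z^\top=Dq^\top+z^\top BQ$, so

$$z_j=q_j\Big(D+\sum_{i\notin V_j}z_i\Big)=q_jy_j.$$

If $D=0$, the series (2) diverges, so the common spectral radius $\rho$ of $QB$ and $BQ$ is at least one. By the Perron–Frobenius theorem, $BQ$ has a nonnegative left eigenvector $z$ for $\rho$. Normalize it to mass one. Then $\rho z_j=q_jy_j$, which gives (5).

**An identity.** Define

$$h(F)=\sum_{j\text{ root of }F}y_j+z(V(F)),\qquad \sigma=\sum_i(q_iy_i-z_i)\,\nu\big(i\notin V(F)\big).$$

Then $h(\emptyset)=0$. By (5), $\sigma\ge0$, and $\sigma=0$ when $D>0$. Substituting the definition of $r_i$ gives

$$\mathbb E_\nu h=1-D-\sum_iy_ir_i+\sigma.\tag{6}$$

Equivalently,

$$\nu(\emptyset)-D=\mathbb E_\nu\big[h(F)-\mathbf 1_{F\ne\emptyset}\big]+\sum_iy_ir_i-\sigma.\tag{7}$$

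**Bounds on $h$.** Masking is irreflexive and transitive. For $F\ne\emptyset$, let $T$ consist of the elements of $F$ that no element of $F$ masks. Every other element of $F$ is masked by an element of $T$. Hence $T$ is nonempty, contains all roots, and has $V(T)=V(F)$. All pairs in $T$ are exposed. It follows that

$$0\le h(F)\le\sum_{j\in T}\big(y_j+z(V_j)\big)=|T|\le1+\kappa(F).$$

If $F$ has a root $j$, then $h(F)\ge y_j+z(V_j)=1$. If it has none, then $|T|\ge2$, because $T=\{j\}$ would make $j$ a root. In that case $\kappa(F)\ge1$. So $|h(F)-1|\le\kappa(F)$ for every nonempty $F$.

**Conclusion.** If $D>0$, part 1 follows from (7) with $\sigma=0$. If $D=0$, the left side of (7) is nonnegative, and we may drop $-\sigma$.

Part 2 is trivial if $D=0$. Otherwise it follows from (7), because every nonempty set in an acyclic graph has a root.

For part 3, we have $h\le|T|\le\omega$. Roots are pairwise non-adjacent, so also $h\le\alpha+1$. By (6), $1-D\le\beta(1-\nu(\emptyset))$. Thus $\nu(\emptyset)-D\le(1-D)(1-1/\beta)$. ∎

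To prove Theorem 1, apply parts 1 and 2 to the law of $F$ given $M$. The quantity $\Pr(A_\wedge\mid M_D)-M_D$ is the conditional expectation of $\Pr(A_\wedge\mid M)-M_D$ given $M_D$. Jensen's inequality gives the ECE bound, and monotonicity gives the CCE bound. ∎

## C Construction for the Lower Bounds

For a set $F$, let $m^F_i=0$ if $i\in F\cup V(F)$ and $m_i^F=1$ otherwise. Then $\delta_F$ explains $m^F$, and $m^\emptyset=\mathbf 1$.

A *scenario* is a triple $(s,\nu,m)$ where $s>0$ and $\nu$ explains $m$. Take a prior $\pi$ for $F$ and finitely many scenarios with $\sum s\nu\le\pi$ pointwise. They define a system as follows.

- Each scenario has its own observation value. It occurs together with $F$ with probability $s\nu(F)$, and the monitors output $m$.
- The remaining mass of each $F$ goes to an observation that reveals $F$, and the monitors output $m^F$.

This system has prior $\pi$ and ideal monitors. In (1), a scenario contributes $s\,g(C(m))(\nu(\psi)-C(m))$.

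In Appendices C–E, unless stated otherwise, $\pi$ has independent violations of rate $p\le1/2$. A set of size $j$ has mass $\pi_j=p^j(1-p)^{n-j}$. For a composition $C$, put $\varepsilon=\mathrm{Err}_p(C)$ and

$$L_b=\sum_{F:\,\psi(F)=b}\pi(F)\,|b-C(m^F)|,\qquad L=L_0+L_1.$$

We use three inequalities:

$$1-C(\mathbf 1)\le\varepsilon,\qquad L_0\le L_1+\varepsilon,\qquad |\mu(\psi)-C(m)|\le\frac{\varepsilon+L}{\pi_1}.\tag{8}$$

The third holds whenever a single-fault law $\mu$ explains $m$. The first comes from the system with no violations. The second comes from using no scenarios and $g=-1$. For the third, use the scenario $(\pi_1,\mu,m)$ and $g=\pm1$. The revealed sets then contribute at least $-L$.

The next lemma prevents errors from cancelling when $C$ gives different observations the same confidence.

**Lemma 3 (Separation).** *Fix $k\ge2$. For each set $P$ of size $k$, fix laws $\mu_P$ and $\nu_P$ that explain the same vector $m_P$. Suppose $\mu_P$ is single-fault, $\nu_P$ is supported on $P$ and on sets of size at most one, and $t_P=\nu_P(P)>0$. Put*

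$$d_P=\mu_P(\psi),\qquad c_P=\frac{\nu_P(\psi)-d_P}{t_P}.$$

*Suppose $0<d_P<1/2$ whenever $c_P>0$, and $1/2<d_P<1$ whenever $c_P<0$. Then every family of compositions $C=C_p$ with $\varepsilon+L=O(p^k)$ satisfies*

$$\varepsilon\ge p^k\sum_P|c_P|-O(p^{k+1}).$$

*Proof.* Use all the scenarios $(\pi_k/t_P,\nu_P,m_P)$ together. They exhaust the mass of each set of size $k$. They use $O(p^k)$ mass from $\emptyset$ and from each singleton, so they are feasible for small $p$.

Choose $\gamma\in(0,1/2)$ with $\gamma<d_P<1-\gamma$ whenever $c_P\ne0$. Let $g$ equal $1$ on $[\gamma,1/2)$, $-1$ on $[1/2,1-\gamma]$, and $0$ elsewhere.

By (8), $C(m_P)=d_P+O(p)$. For small $p$, scenario $P$ therefore contributes $\pi_k|c_P|+O(p^{k+1})$ to (1).

A revealed set with $|F|<k$ has $|\psi(F)-C(m^F)|\le L/\pi_{k-1}=O(p)$. So $g(C(m^F))=0$ for small $p$. Sets with $|F|>k$ have total mass $O(p^{k+1})$. Summing the contributions proves the lemma. ∎

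## D Proof of Theorem 2

For the conjunction, (8) gives $L_1\le\varepsilon$ and hence $L\le3\varepsilon$. If $D(m)>0$, Lemma 1 supplies a single-fault law that explains $m$ and has $\mu(\psi)=D(m)$. The third inequality in (8) now gives (4).

Theorem 1 gives $\mathrm{Err}_p^*\le\kappa p^2$. Choose $C_p$ with error at most $\mathrm{Err}_p^*+p^3$, so that $\varepsilon+L=O(p^2)$. We apply Lemma 3 with $k=2$.

Fix a small $a>0$ and a pair $P=\{i,j\}$. In Cases 2–4, the unspecified coordinates of $m_P$ equal one, because those indices are never roots under $\nu_P$. In those cases $\mu_P$ is the law from Lemma 1, so $d_P=D(m_P)$.

**Case 1: $j$ masks $i$.** Take $\nu_P=\delta_P$ and $\mu_P=\delta_{\{j\}}$. Both explain $m^P=m^{\{j\}}$, and $c_P=0$.

**Case 2: $i$ and $j$ are non-adjacent.** Take $\nu_P=\frac23\delta_\emptyset+\frac13\delta_P$. It explains $m_i=m_j=2/3$. Hence $d_P=1/3$ and $c_P=1$.

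**Case 3: both edges are present.** Take

$$\nu_P=(1-2a)\delta_\emptyset+a\delta_{\{i\}}+a\delta_P.$$

Only $i$ can be a root, and $m_i=(1-2a)/(1-a)$. Hence $d_P=m_i\in(1/2,1)$ and $c_P=-d_P=-1+O(a)$.

**Case 4: only $j\to i$ is present, and $j$ does not mask $i$.** There is an $l\in V_i\setminus V_j$. Since neither $i$ nor $j$ lies in $V_i$, we have $l\notin P$. Take

$$\nu_P=a\delta_\emptyset+a^2\delta_P+(1-a-a^2)\delta_{\{l\}}.$$

Only $j$ and $l$ can be roots. The set $P$ voids monitor $l$, so $m_l=a/(1-a^2)$.

- If $l\notin R_j$, then $m_j=1-a^2$. The vertices $j$ and $l$ are non-adjacent, so $d_P=m_j+m_l-1$.
- If $l\in R_j$, then $m_j=1/(1+a)$. Exactly one edge joins $j$ and $l$, so $d_P=m_jm_l$.

In both cases, $d_P=a-a^2+O(a^3)\in(0,1/2)$ and $c_P=1+O(a)$.

Cases 2–4 are exactly the exposed pairs. Lemma 3 gives

$$\liminf_{p\to0}\mathrm{Err}_p^*/p^2\ge\kappa-O(a).$$

Let $a\to0$. ∎

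**Remark.** This proof uses rates other than $p$ only to bound $1-C(\mathbf 1)$. So Theorem 2 also holds when every rate is known to equal $p$, provided compositions must satisfy $C(\mathbf 1)=1$. Some such requirement is needed for known rates, since the constant $(1-p)^n$ is then calibrated.

## E Proof of Theorem 4

**Part (a).** For ideal monitors without edges,

$$\Pr(A_\psi\mid Y)-\Big(1-\sum_{i\in S}(1-M_i)\Big)=\mathbb E[\Delta(F)\mid Y].$$

Truncation at zero can only reduce the distance to a probability. The stated function therefore has ECE at most $\mathbb E|\Delta(F)|\le Np^k+O(p^{k+1})$.

For the lower bound, choose $C_p$ within $p^{k+1}$ of optimal, so that $\varepsilon=O(p^k)$. We first show that $L=O(p^k)$.

A set that meets $S$ and has $\psi(F)=1$ has $\Delta(F)\neq0$. Such sets have size at least $k$ and contribute $O(p^k)$ to $L_1$.

For sets that avoid $S$, consider the prior $\pi'$ with rate zero on $S$ and rate $p$ elsewhere. It satisfies $\pi'\ge\pi$ on these sets. Among them, $\psi(F)=0$ implies $|F|\ge k$. Revealing $F$ and taking $g=1$ gives

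$$\sum_F\pi'(F)\big(1-C(m^F)\big)\le\varepsilon+O(p^k).$$

Thus $L_1=O(p^k)$, and $L=O(p^k)$ by (8).

Fix $u\in S$ and $t=1/(8k)$. For $|P|=k$, let $b=3/4$ if $\Delta(P)>0$ and $b=1/4$ otherwise. Take

$$\nu_P=t\delta_P+b\delta_{\{u\}}+(1-t-b)\delta_\emptyset,$$

$$\mu_P=t\sum_{i\in P}\delta_{\{i\}}+b\delta_{\{u\}}+(1-kt-b)\delta_\emptyset.$$

These laws have the same marginals, so they explain the same vector. We have $c_P=\Delta(P)$ and $d_P=1-b-t|P\cap S|$. The latter lies in $[1/8,1/4]$ when $\Delta(P)>0$ and in $[5/8,3/4]$ otherwise. Lemma 3 gives $\varepsilon\ge Np^k-O(p^{k+1})$.

**Part (b).** Here $k$ is the smallest size of a falsifying set, and $N$ counts the falsifying sets of that size. Every admissible system has

$$0\le\Pr(\neg A_\psi)\le Np^k+O(p^{k+1}).$$

This proves the upper bound for the stated constant.

Again choose $C_p$ within $p^{k+1}$ of optimal. Taking $g=1$ shows that, uniformly over admissible systems,

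$$\mathbb E[1-M_C]\le\Pr(\neg A_\psi)+\varepsilon=O(p^k).\tag{9}$$

Let $t=\sqrt p$. Let $\nu$ put mass $1-t$ on $\emptyset$ and $t/N$ on each smallest falsifying set, and let $m$ be the vector it explains. If $i$ is a root with probability $w\le t$, then its premise has probability at least $1-t+w$. Hence $q_i\le w/(1-t+w)\le t$.

For small $p$, we have $W\le\sum_{j\ge0}(nt)^j<\infty$. Lemma 1 gives a single-fault law $\mu$ that explains $m$, and $\mu(\{i\})\le q_i\le t$. The scenario $(\pi_1/t,\mu,m)$ is therefore feasible for small $p$. Applying (9) to that system yields

$$v:=1-C(m)=O(p^kt/\pi_1)=O(p^{k-1/2}).$$

Now use the scenario $(N\pi_k/t,\nu,m)$ instead, which is also feasible for small $p$. Let $E$ be the event $M_C=C(m)$. Take $g=-1$ at $C(m)$ and $g=0$ elsewhere. Then

$$\varepsilon\ge\Pr(E\wedge\neg A_\psi)-v\Pr(E)\ge N\pi_k-v\Pr(E).$$

If $C(m)=C(\mathbf 1)$, then $v\le\varepsilon$ by (8). Otherwise, $E$ excludes the observation that reveals $\emptyset$, so $\Pr(E)\le N\pi_k/t+np=O(p)$. In both cases,

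$$2\varepsilon\ge N\pi_k-O(p^{k+1/2}).\qquad∎$$

## F Proof of Theorem 5

Fix $m$. Put $d=D(m)$ if $G$ is acyclic and $d=0$ otherwise. We first find a law $\nu$ that explains $m$ and has $\nu(\emptyset)=d$.

**Case 1: $G$ is acyclic and $D(m)>0$.** Use Lemma 1.

**Case 2: $G$ is acyclic and $D(m)=0$.** Let $l$ be the first index at which the partial sums of (3) reach one. Start with the single-fault law on $\{1,\dots,l-1\}$ that has masses $x_1,\dots,x_{l-1}$ and $x_0=1-\sum_{j<l}x_j>0$. It explains the first $l-1$ outputs.

The premise of $l$ contains the event that none of these assumptions fails. Its probability $f$ satisfies $x_0\le x_l=q_lf\le f$. Randomizing if needed, choose an event of probability $x_l$ that contains the no-failure event and is contained in the premise. Let $A_l$ fail exactly on it. This explains $m_l$ and ensures $F\ne\emptyset$.

Let each later $A_i$ fail independently with probability $q_i$. This explains the later outputs without affecting the earlier ones.

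**Case 3: $G$ has a directed cycle.** Let all assumptions on the cycle fail, and let each other $A_i$ fail independently with probability $q_i$. The premises on the cycle have probability zero, so those residuals vanish. The others vanish by independence.

Now let each assumption hold independently with a small probability $\eta$. Then $\pi(\emptyset)=\eta^n$, and every other set has mass at least $s_0=\eta^{n-1}(1-\eta)$. Put $s=\eta^n/d$ if $d>0$ and $s=s_0$ if $d=0$. For small $\eta$, the scenario $(s,\nu,m)$ is feasible.

The event $M_C=C(m)$ has probability at least $s$. The conditional probability of $A_\wedge$ on it is therefore at most $\eta^n/s$, so

$$e\ge C(m)-\eta^n/s.$$

The ratio $\eta^n/s$ tends to $d$ as $\eta\to0$. Hence $C(m)\le d+e$. ∎

## G Proof of Theorem 6

Suppose two laws explain the same vector $m$ and their masses on $\emptyset$ differ by $b$. Use each as a prior, with a constant observation and output $m$. Every composition has ECE at least $b/2$ in one of these two systems.

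Let $G$ be acyclic, and let $U$ be a set of $\alpha$ pairwise non-adjacent vertices. The laws

$$\frac1\alpha\sum_{i\in U}\delta_{\{i\}}\qquad\text{and}\qquad\Big(1-\frac1\alpha\Big)\delta_\emptyset+\frac1\alpha\delta_U$$

both explain the vector with $q_i=1/\alpha$ on $U$ and $q_i=0$ elsewhere. This proves the lower bound.

By Lemma 2, $\Pr(A_\wedge\mid M)$ lies between $D(M)$ and $D(M)+1-1/\beta$. The composition $\min\big(1,D+(1-1/\beta)/2\big)$ therefore gives the upper bound. If $G$ is transitive, exposed pairs are exactly non-adjacent pairs, so $\beta=\omega=\alpha$.

If $G$ has a directed cycle with vertex set $U$, then both $\delta_\emptyset$ and $\delta_U$ explain $m=\mathbf 1$. Thus $\mathrm{Err}^*\ge1/2$, and the constant $1/2$ attains this bound. ∎
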